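# Exponential Worst-Case Noise Amplification under Linear Integral Control of Second-Order MIMO Systems with Unbounded Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiang and Zhao obtained dimension-independent PID gain regions that globally regulate second-order systems in $\mathbb R^n$ with conservative position forces, bounded damping and no upper bound on the stiffness. We show that this dimension independence does not extend to bounded sensor noise or moving references. The performance measure is the worst peak excursion from equilibrium caused by a signal whose amplitude and rate are at most one. For $n\ge48$, it is at least $2^{n/32}/15$ for every finite-dimensional linear time-invariant error feedback that rejects constant loads, whatever its order and matrix gains. For fixed scalar PID gains in the sufficient regions of Xiang and Zhao, with horizon $T$ and stiffness at most $\kappa$, it lies between constant multiples of $\min\{2^{n/8},\sqrt{\log T},\sqrt{\log\kappa}\}$ and $\min\{2^{10n},\sqrt{\log T},\sqrt{\log\kappa}\}$. The same PID gains give $O(n)$ on the linear plants of the class.

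## 1. Introduction

Integral action lets a feedback loop cancel a constant load without a model of the plant, which is a main reason for the success of PID control. In practice the integrator also receives sensor noise and changes of the reference. A stability guarantee should therefore come with a bound on the excursions that such signals can cause.

For uncertain nonlinear second-order plants, explicit stabilizing PID gains were found by Zhao and Guo (2017). Xiang and Zhao (2025) treated MIMO plants with conservative position forces. Their gain regions depend neither on the dimension nor on an upper bound for the stiffness, and they leave measurement noise and time-varying references for future work. Stability regions for related classes have since been enlarged by Yao (2026) and determined exactly by Zhao (2026) and by Zhao, Zhu and Guo (2026). These results concern constant setpoints and exact measurements.

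Bounds for moving references are known in other settings, such as the stochastic one of Zhao and Yuan (2023). When both state Jacobians are bounded in norm, the common quadratic Lyapunov function of Zhao and Guo (2022) gives a dimension-free noise bound, but the gains must then dominate the stiffness. We know of no earlier noise bound that is uniform over the class of Xiang and Zhao, and of no earlier lower bound.

A very stiff plant under integral control behaves like a forced gradient flow of a convex function. For such flows, a dimension-free $L^2$ estimate is classical (Brezis, 1973). Peak estimates are closer to last-iterate bounds for the subgradient method. Those bounds contain a logarithm of the horizon (Shamir and Zhang, 2013; Harvey et al., 2019; Zamani and Glineur, 2023), which in fixed dimension can be replaced by a polynomial factor in the dimension (Beretta et al., 2026). They concern function values, whereas the plant position corresponds to the gradient.

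This paper makes three contributions. First, we prove a lower bound, exponential in the dimension, for every finite-dimensional linear time-invariant error feedback with integral action. Matrix gains, filters and extra integrators cannot remove it. Second, for the PID gains of Xiang and Zhao we prove an exponential upper bound, and we find the exact order of dependence on the horizon and the stiffness in high dimension. Third, we show that for these gains the exponential growth disappears if the plant is linear or the integrator is removed.

Section 2 formulates the problem and Section 3 states the results. Section 4 proves them, using the lemmas of Appendix A, and Section 5 concludes.

## 2. Problem Formulation

### 2.1 Notation

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $\|M\|$ for the induced norm, and $M^{\rm sym}=(M+M^\top)/2$. The convex conjugate of $W$ is $W^*(q)=\sup_x\{q\cdot x-W(x)\}$.

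If $W$ is $a$-strongly convex, then $p_q:=\nabla W^*(q)$ minimizes $W(x)-q\cdot x$ and is $1/a$-Lipschitz in $q$. If $W$ is also differentiable, the gap $B(x,q):=W(x)+W^*(q)-q\cdot x$ satisfies

$$\tfrac a2|x-p_q|^2\le B(x,q)\le(\nabla W(x)-q)\cdot(x-p_q).\tag{1}$$

### 2.2 The control system

Fix an input gain $b>0$ and consider

$$\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2)+bu,\qquad e=r-x_1,\qquad x_1(0)=x_2(0)=0,\tag{2}$$

where all signals take values in $\mathbb R^n$. One may read $r$ as a moving reference, or $-r$ as noise in the position sensor. A *linear controller* is a law

$$u(t)=K_pe(t)+K_d\dot e(t)+\int_0^th(t-s)e(s)\,ds,\qquad h(t)=C_c\exp(A_ct)B_c,\tag{3}$$

with arbitrary real matrices of compatible sizes. It has *integral action* if $x_1(t)\to0$ whenever $r=0$ and $f$ is a constant vector. The scalar PID law is the special case

$$u(t)=k_pe(t)+k_i\int_0^te(s)\,ds+k_d\dot e(t),\qquad (k_1,k_0,k_2):=b(k_p,k_i,k_d).\tag{4}$$

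For a given controller and a class $\mathcal H$ of nonlinearities, define the *peak gain*

$$\Gamma(\mathcal H)=\sup\big(|x_1(t)|+|x_2(t)|\big).$$

The supremum is over all $f\in\mathcal H$ with $f(0,0)=0$ and all solutions on intervals $[0,t]$ driven by $C^1$ signals with $|r|,|\dot r|\le1$. Thus the loop starts at equilibrium. A PID loop resting at another setpoint reduces to this case by translation.

For $T,\kappa\in[2,\infty]$, let $\Gamma_{T,\kappa}(\mathcal H)$ be the same supremum restricted to $t\le T$ and $\sup_{x_1}\|\frac{\partial f}{\partial x_1}(x_1,0)\|\le\kappa$.

## 3. The Main Results

We use the classes and regions of Xiang and Zhao (2025), with $L_1,L_2\ge0$. The class $\mathcal F_{L_1,L_2}$ consists of the $C^1$ functions $f$ such that, everywhere,

$$\Big(\frac{\partial f}{\partial x_1}\Big)^{\rm sym}\preceq L_1I,\qquad \Big\|\frac{\partial f}{\partial x_2}\Big\|\le L_2,\qquad \frac{\partial f}{\partial x_1}(x_1,0)\ \text{is symmetric}.$$

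The subclass $\mathcal G_{L_1,L_2}$ consists of its $C^2$ members of the form $\nabla U(x_1)+\nabla^2S(x_1)x_2$. Both classes contain $\mathcal G_{0,0}$, which consists of undamped plants with convex potential energy. The regions for $(k_1,k_0,k_2)$ are

$$\begin{aligned}
\Omega^{(2)}_{\rm pid}&=\{k_1>L_1,\ k_2>L_2,\ k_0>0,\ (k_1-L_1)(k_2-L_2)>k_0\},\\
\Omega^{(1)}_{\rm pid}&=\Omega^{(2)}_{\rm pid}\cap\{(k_1-L_1)(k_2-L_2)>k_0+2L_2\sqrt{k_0(k_2+L_2)}\}.
\end{aligned}$$

Xiang and Zhao prove global regulation in two cases:

- **(F)** $\mathcal H=\mathcal F_{L_1,L_2}$ and $(k_1,k_0,k_2)\in\Omega^{(1)}_{\rm pid}$;
- **(G)** $\mathcal H=\mathcal G_{L_1,L_2}$ and $(k_1,k_0,k_2)\in\Omega^{(2)}_{\rm pid}$.

**Theorem 1.** *Let $n\ge48$. Every linear controller (3) with integral action satisfies*

$$\Gamma(\mathcal G_{0,0})\ge\tfrac1{15}\,2^{n/32}.$$

The controller may be designed with knowledge of $n$ and $b$. Since the plant class is invariant under scaling, the bound passes to smooth nonlinear controllers whose linearization has integral action.

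**Corollary 1.** *Let $n\ge48$. Consider a finite-dimensional controller $\dot\chi=g_1(\chi,e)$, $u=g_2(\chi,e,\dot e)$, $\chi(0)=0$, where $g_1,g_2$ are $C^1$ and vanish at the origin, and the linearization there has integral action. Suppose that, for all sufficiently small $\delta>0$, the bounds $|r|,|\dot r|\le\delta$ imply $|x_1|+|x_2|\le\gamma\delta$ for every $f\in\mathcal G_{0,0}$ with $f(0,0)=0$. Then $\gamma\ge2^{n/32}/15$.*

For the PID law we have bounds in both directions.

**Theorem 2.** *Consider the controller (4). The following hold for all $n\ge1$ and $T,\kappa\in[2,\infty]$, with constants $c,C>0$ depending only on $k_0,k_1,k_2,L_1,L_2$.*

*(i) If $(k_1,k_0,k_2)\in\Omega^{(2)}_{\rm pid}$, then*

$$\Gamma_{T,\kappa}(\mathcal G_{0,0})\ge c\min\{2^{n/8},\sqrt{\log T},\sqrt{\log\kappa}\}.$$

*This remains true if the peak gain measures $|x_1|$ alone.*

*(ii) In cases (F) and (G),*

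$$\Gamma_{T,\kappa}(\mathcal H)\le C\min\{2^{10n},\sqrt{\log T},\sqrt{\log\kappa}\}.$$

**Remark 1.** The best peak gain on $\mathcal F_{L_1,L_2}$ among linear controllers with integral action is therefore $2^{\Theta(n)}$. Scalar PID attains it up to the constant in the exponent. In cases (F) and (G), if $n\ge4\log_2\log\min\{T,\kappa\}$, the PID peak gain has exact order $\sqrt{\log\min\{T,\kappa\}}$. For fixed gains, exponential amplification thus requires doubly exponential stiffness and time. It limits uniform guarantees over the class and does not describe moderately stiff plants.

**Proposition 1.** *Consider the controller (4), with $C$ depending on the same parameters as in Theorem 2.*

*(i) In cases (F) and (G), the peak gain over the linear members of $\mathcal H$ is at most $Cn$.*

*(ii) If $k_0=0$, $k_1>L_1$ and $k_2>L_2$, then $\Gamma(\mathcal F_{L_1,L_2})\le C$.*

**Remark 2.** On $\mathcal G_{L_1,L_2}$, linear plants decide which PID gains are stabilizing. By Proposition 1(i), they underestimate the noise amplification by an exponential factor. Part (ii) shows that integral action cannot be dropped from Theorem 1.

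## 4. Proofs of the Main Results

Both lower bounds start from a position path $\bar p$ and a force path $\bar q$ on an interval $[0,\tau_*]$, with $\bar p(0)=\bar q(0)=0$ and

$$\int_s^t(\bar p(\tau)-\bar p(s))\cdot\bar q'(\tau)\,d\tau\ge0\qquad\text{for all }s,t\in[0,\tau_*].\tag{5}$$

The case $t<s$ is included. By Lemma A2, some convex potential then balances the force $\bar q(\tau)$ at the position $\bar p(\tau)$ for every $\tau$. Lemma A1 supplies such a pair in which $\bar p$ travels exponentially far while $\bar q$ is produced by an integrator with a bounded reference.

**Proof of Theorem 1.** Absorb $b$ into the controller, and assume that $\Gamma:=\Gamma(\mathcal G_{0,0})$ is finite. Let $K(s)=K_ds+K_p+\hat h(s)$ be the controller's transfer matrix.

*Step 1: the poles of the controller.* For $f=-\lambda x_1$ with $\lambda\ge0$, the transfer matrix from $r$ to $x_1$ is $T_\lambda=((s^2+\lambda)I+K)^{-1}K$. Passing a continuous signal of amplitude at most $1/2$ through $1/(s+1)$ gives an admissible $r$. Hence $T_\lambda/(s+1)$ has $L^\infty$ gain at most $2\Gamma$. It is therefore stable, and $\|T_\lambda(s)\|\le4\Gamma|s+1|$ for $\operatorname{Re}s>0$. Since $I-T_\lambda=(I+K/(s^2+\lambda))^{-1}$,

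$$|x|\le(1+4\Gamma|s+1|)\,\Big|\Big(I+\frac{K(s)}{s^2+\lambda}\Big)x\Big|,\qquad x\in\mathbb C^n,\tag{6}$$

whenever $\operatorname{Re}s>0$ and $s$ is not a pole of $K$.

Let $s_0$ be a pole of order $l$, with $\operatorname{Re}s_0\ge0$ and leading coefficient $Z\ne0$. In (6) take $s=s_0+\varepsilon e^{i\vartheta}$ and $\lambda=\varepsilon^{-l}/\rho$ with $\rho>0$, and let $\varepsilon\downarrow0$. This gives

$$|x|\le(1+4\Gamma|s_0+1|)\,|(I+zZ)x|,\qquad z=\rho e^{-il\vartheta}.$$

All $|\vartheta|<\pi/2$ are allowed, and all $\vartheta$ are allowed if $\operatorname{Re}s_0>0$. If $l\ge2$ or $\operatorname{Re}s_0>0$, these $z$ are dense in $\mathbb C$. Then $(I+zZ)^{-1}$ is a bounded entire function, which forces $Z=0$.

So the poles in the closed right half-plane are simple and lie on the imaginary axis. Consequently $h=K_i+h_1$, where $K_i$ is the residue of $K$ at zero, and $h$, $\dot h$ and $\int_0^th_1$ are bounded.

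By the final value theorem, integral action gives $(s^2I+K(s))^{-1}\to0$ as $s\downarrow0$. If $K_ix=0$, then $(s^2I+K(s))x$ stays bounded in this limit, so $x=0$. Thus $K_i$ is invertible.

*Step 2: reduction to paths.* Let $\bar p$ be Lipschitz with $\bar p(0)=0$, let $\bar r$ be continuous with $\max|\bar r|<1$, and put $\bar q=K_i\int_0^\tau(\bar r-\bar p)$. We claim that

$$\text{(5) implies }\ \Gamma\ge|\bar p(\tau_*)|.\tag{7}$$

Take $W_0$ and $W_\delta$ from Lemma A2. Fix $\varepsilon>0$ so small that $\tilde r=\bar r+\varepsilon K_i^{-1}\bar p'$ satisfies $|\tilde r|\le1$ almost everywhere. For $\delta\ge0$, put

$$\widetilde W_\delta=W_\delta+\tfrac\varepsilon2|\cdot|^2,\qquad P_\delta=\nabla\widetilde W_\delta^{\,*}.$$

The maps $P_\delta$ are $1/\varepsilon$-Lipschitz. Adding the strong convexity inequalities at the two minimizers gives $\varepsilon|P_\delta-P_0|^2\le4\delta$.

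The path $\tilde q=\bar q+\varepsilon\bar p$ satisfies $P_0(\tilde q)=\bar p$, and hence $\tilde q'=K_i(\tilde r-P_0(\tilde q))$. Choose smooth $r_\delta$ with $|r_\delta|\le1$ and $r_\delta\to\tilde r$ in $L^1$, and solve

$$q_\delta'=K_i(r_\delta-P_\delta(q_\delta)),\qquad q_\delta(0)=0.$$

Gronwall's inequality gives $P_\delta(q_\delta(\tau_*))\to\bar p(\tau_*)$ as $\delta\to0$.

Now fix $\delta>0$. For large $\lambda$, use the plant $f=-\lambda\nabla\widetilde W_\delta(x_1)$ and the signal $r(t)=r_\delta(t/\lambda)$ on $[0,\lambda\tau_*]$. Both are admissible, so $|x_1|+|x_2|\le\Gamma$. The following $O$-terms are uniform in $t$ and $\lambda$. With $\zeta=\lambda^{-1}h*e$, equation (2) reads

$$\dot x_2=\lambda g+O(1),\qquad g:=\zeta-\nabla\widetilde W_\delta(x_1).$$

We have $\dot g=O(1)$, because $h,\dot h,x_1,x_2$ are bounded. Averaging the last equation over intervals of length $\lambda^{-1/2}$ therefore gives $g=O(\lambda^{-1/2})$. Hence $x_1=P_\delta(\zeta)+O(\lambda^{-1/2})$.

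Let $e_\delta(t)=r_\delta(t/\lambda)-P_\delta(q_\delta(t/\lambda))$. Since $\dot e_\delta=O(1/\lambda)$, integration by parts gives $h_1*e_\delta=O(1)$. Thus $\lambda^{-1}(h*e_\delta)(t)=q_\delta(t/\lambda)+O(1/\lambda)$. Subtracting this from $\zeta$,

$$|\zeta(t)-q_\delta(t/\lambda)|\le O(\lambda^{-1})\int_0^t|\zeta(s)-q_\delta(s/\lambda)|\,ds+O(\lambda^{-1/2}).$$

By Gronwall's inequality, $x_1(\lambda\tau_*)\to P_\delta(q_\delta(\tau_*))$ as $\lambda\to\infty$. Letting $\delta\to0$ proves (7).

*Step 3: choice of the path.* Lemma A3 gives a subspace $\mathcal V$ of dimension at least $\lfloor n/4\rfloor$ and a number $\alpha$ such that $x\cdot K_iy=\alpha\,x\cdot y$ for $x,y\in\mathcal V$.

Suppose $\alpha\le0$. Take a unit vector $x\in\mathcal V$, and set $\bar p=\tau x$ and $\bar r=K_i^\top x/(2|K_i^\top x|)$. Then $x\cdot\bar q'>0$, so (5) holds for every $\tau_*$. By (7), this contradicts $\Gamma<\infty$.

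Hence $\alpha>0$. Put $m=\lfloor n/16\rfloor\ge3$, and embed the paths of Lemma A1 isometrically in $\mathcal V$. Condition (5) follows from (A.1), and (7) gives

$$\Gamma\ge\frac{2^{m/2}-\sqrt2}5\ge\frac{2^{m/2}}{10}\ge\frac{2^{n/32}}{15}.\qquad\square$$

**Proof of Corollary 1.** Given admissible $f$ and $r$, apply the hypothesis to the plant $\delta f(\cdot/\delta)\in\mathcal G_{0,0}$ and the signal $\delta r$. The states divided by $\delta$ solve the loop with plant $f$, signal $r$ and controller maps $g_j(\delta\,\cdot)/\delta$. As $\delta\to0$, these maps converge locally uniformly to their linearizations. By continuous dependence, the linearized controller has peak gain at most $\gamma$. Theorem 1 applies. $\square$

**Proof of Theorem 2.** From here on, unless stated otherwise, constants depend only on $k_0,k_1,k_2,L_1,L_2$. Put $a=k_1-L_1$ and $d=k_2-L_2$.

Any $f\in\mathcal F_{L_1,L_2}$ can be written as $\nabla U(x_1)+A(x_1,x_2)x_2$, with $U(0)=0$ and $\|A\|\le L_2$. Set

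$$p=x_1,\quad v=x_2,\quad q=k_0\int_0^te,\quad W=\tfrac{k_1}2|\cdot|^2-U,\quad D=k_2I-A,\quad w=k_1r+k_2\dot r.$$

The loop becomes

$$\dot p=v,\qquad \dot v=q-\nabla W(p)-Dv+w,\qquad \dot q=k_0(r-p),\tag{8}$$

with zero initial state. Here $\nabla^2W\succeq aI$, $W(0)=0$, $\nabla W(0)=0$, $D^{\rm sym}\succeq dI$, and $\|D\|,|w|\le C$.

(i) Let $m\ge9$, $4m\le n$ and $N=2^m$. Take $\bar p,\bar r$ from Lemma A1 and put $\bar q=k_0\int_0^\tau(\bar r-\bar p)$, so that (5) holds. Apply Lemma A2 in $\mathbb R^{4m}$. For $\lambda\ge1$, use

$$f=-\lambda\nabla W_{1/\lambda}(x_1),\qquad r(t)=\bar r(t/\lambda),\qquad 0\le t\le\lambda\tau_*,$$

with zero force and zero signal in the other coordinates. Write $p_\lambda(t)=\bar p(t/\lambda)$ and $q_\lambda(t)=\lambda\bar q(t/\lambda)$.

Suppose that $|p|\le\sqrt N/10$ throughout. By Lemma A4, both $v$ and $u_1:=k_1e+k_2\dot e$ are bounded by $C\sqrt N$. Since $q=\lambda\nabla W_{1/\lambda}(p)+\dot v-u_1$, the subgradient inequalities give

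$$\begin{aligned}
\frac1{2k_0}\frac d{dt}|q-q_\lambda|^2&=(q-q_\lambda)\cdot(p_\lambda-p)\\
&\le\lambda\big[W_{1/\lambda}(p_\lambda)-W_{1/\lambda}(p)+W_0(p)-W_0(p_\lambda)\big]+(\dot v-u_1)\cdot(p_\lambda-p).
\end{aligned}$$

The first term on the right is at most $4$. Integrating the term with $\dot v$ by parts, we obtain $|q-q_\lambda|^2\le CN\lambda\tau_*$.

The average of $p_\lambda-p$ over the last $\lambda$ time units therefore has norm at most $C\sqrt{N\tau_*/\lambda}$. This is at most $1/2$ if $\lambda=C'Ne^{22N}$ with $C'$ large. On that interval $|p_\lambda-\bar p(\tau_*)|\le1$, so

$$\max|p|\ge\frac{\sqrt N-\sqrt2}5-\frac32>\frac{\sqrt N}{10},$$

a contradiction. Thus $|x_1|$ exceeds $\sqrt N/10$.

The horizon of this example is $\lambda\tau_*$. By Lemma A2, its stiffness is at most $Cm^2\lambda^2N\tau_*^2$. Both are at most $C''e^{100N}$.

Choose the largest $m\ge9$ with $4m\le n$ and $C''\exp(100\cdot2^m)\le\min\{T,\kappa\}$. Maximality gives the stated bound. If there is no such $m$, the minimum in the statement is bounded by a constant. In that case take $f=0$ and a constant unit vector $r$, which produce a nonzero displacement on $[0,2]$ independent of $n$.

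(ii) Consider a solution on a compact interval contained in $[0,T]$, and put $R=\max\{1,\max(|p|+|v|)\}$. Lemma A4 and (1) give

$$|v|^2+B(p,q)\le C_1R^2,\qquad |p_q|\le CR.\tag{9}$$

*Dependence on the horizon.* Lemma A5 with $s=0$ and $y_0=0$ gives

$$|p(t)|^2+|v(t)|^2\le C\log(2+t).\tag{10}$$

Hence $R\le C\sqrt{\log T}$. For general $s\le t$ and $y_0$, the same lemma and (9) give

$$|p(t)|^2+|v(t)|^2\le C\Big[|y_0|^2+\frac{R^2+B(y_0,q(s))}{1+t-s}+\log(2+t-s)\Big].\tag{11}$$

*Dependence on the stiffness.* If $\kappa<\infty$, then $\nabla^2W\preceq(k_1+\kappa)I$, so

$$q\cdot p=W(p)+W^*(q)-B(p,q)\ge\frac{|q|^2}{2(k_1+\kappa)}-C_1R^2.$$

Since $\frac12\frac d{dt}|q|^2\le k_0(|q|-q\cdot p)$, it follows that $|q|\le C\kappa R$. Thus $B(0,q)\le|q|^2/(2a)\le C\kappa^2R^2$.

Use (10) for $t\le C_2\kappa^2$. For later times, use (11) with $y_0=0$ and $t-s=C_2\kappa^2$. If $C_2$ is large, we get $R^2\le R^2/2+C\log\kappa$, as required.

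*Dependence on the dimension.* Put $x=q/k_0$, $F(x)=W^*(k_0x)/k_0$ and $\beta=C_1R^2/k_0$. For every $q'$,

$$W^*(q')\ge q'\cdot p-W(p)=W^*(q)+p\cdot(q'-q)-B(p,q).$$

So Lemma A6 applies. At each time it gives a vector $y$ with

$$\nabla W(y)=q-k_0\beta y,\qquad |y|\le Y:=2^{10n+19}.$$

By (1) and (9), $B(y,q)\le k_0\beta\,y\cdot(p_q-y)\le C\beta YR$.

Use (10) for $t\le\beta$. For later times, use (11) with $s=t-\beta$ and $y_0=y(s)$. We obtain

$$R^2\le C\big(Y^2+YR+\log(2+R)\big),$$

and hence $R\le CY$. $\square$

**Proof of Proposition 1.** (i) For a linear plant, (8) is a linear system with $3n$ states, input $(r,w)$ and output $(p,v)$. It is stable by the results of Xiang and Zhao (2025). At frequency $\omega\ne0$,

$$G\hat p=\frac{k_0}{i\omega}\hat r+\hat w,\qquad G=-\omega^2I+i\omega D+\nabla^2W+\frac{k_0}{i\omega}I.$$

Let $x\in\mathbb C^n$ be a unit vector and $g=x^*Gx$. With $\mu$ and $\mathcal Q$ from (A.5),

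$$\mu\operatorname{Re}g+\omega\operatorname{Im}g\ge\mathcal Q(1,|\omega|)\ge c(1+\omega^2).$$

Also $|\operatorname{Im}g|\ge k_0/(2|\omega|)$ for small $|\omega|$. Hence $\|G^{-1}\|\le C/(|\omega|+|\omega|^{-1})$, and the system has $H_\infty$ norm at most $C$.

For a stable strictly proper system, the integral of the norm of the impulse response is at most twice the sum of the Hankel singular values. Each of these is at most the $H_\infty$ norm (Zhou, Doyle and Glover, 1996, Chapter 4). The peak gain is therefore at most $Cn$.

(ii) Here (8) holds with $q=0$. Lemma A4 and (1) give $|v|^2+\frac a2|p|^2\le C$. $\square$

## 5. Conclusion

On the classes of Xiang and Zhao, their PID gains keep the response from equilibrium to bounded noise of bounded rate uniformly bounded, even though the stiffness is unrestricted. The bound is necessarily exponential in the dimension, and no controller of the form (3) with integral action avoids this. The constants in the exponents do not match, and we have not determined the optimal ones. Nonsmooth controllers, time-varying controllers and controllers whose linearization has no integral action are not covered by the lower bound.

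## Appendix A. Technical Lemmas

The first lemma combines circles of geometrically increasing radii and periods, an idea familiar from snowflake embeddings (Assouad, 1983). Here the circles are switched on one at a time, in a way that is compatible with (5).

**Lemma A1.** *Let $m\ge2$ and $N=2^m$. There are $\tau_*\in[1,e^{22N}]$, a 1-Lipschitz path $\bar p$ and a smooth path $\bar r$, both from $[0,\tau_*]$ to $\mathbb R^{4m}$, such that*

$$\bar p(0)=0,\quad |\bar p|\le\sqrt N,\quad |\bar p(\tau_*)|\ge\frac{\sqrt N-\sqrt2}5,\quad \max|\bar r|<1,\quad |\bar r'|\le1,$$

*and, for all $s,t\in[0,\tau_*]$,*

$$\int_s^t(\bar p(\tau)-\bar p(s))\cdot(\bar r(\tau)-\bar p(\tau))\,d\tau\ge0.\tag{A.1}$$

**Proof of Lemma A1.** *The curve.* Define $\gamma:[0,\infty)\to\mathbb R\times\mathbb C\cong\mathbb R^3$ by

$$\gamma(u)=\begin{cases}0,&u\le1,\\ (\sin\vartheta\cos\vartheta,\ \sin^2\vartheta),\quad\vartheta=\frac\pi2(u-1),&1\le u\le2,\\ (0,\ e^{i\pi(u-2)/2}),&u\ge2.\end{cases}$$

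Its speed is at most $\pi/2$. The derivative of $|\gamma|^2$ lies in $[0,\pi/2]$ and vanishes outside $[1,2]$. Moreover,

$$\gamma(u)\cdot\gamma(u')\le|\gamma(u)|^2\qquad\text{whenever }u'\ge2.\tag{A.2}$$

For $\sigma\in[2,N]$ and $0\le j<m$, put $\gamma_j(\sigma)=2^{j/2}\gamma(2^{-j}\sigma)$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$. On $I_j=[2^j,2^{j+1}]$, $1\le j<m$, put

$$\nu(\sigma)=\cos\vartheta\,\mathbf e_j+\sin\vartheta\,\mathbf e_{j+1},\qquad\vartheta=\tfrac\pi2(2^{-j}\sigma-1).$$

The curve $X=(\gamma_0,\dots,\gamma_{m-1},\nu)$ in $\mathbb R^{4m}$ is continuous and piecewise smooth, with

$$|X(2)|^2=2,\quad |X(N)|^2=N,\quad 0\le(|X|^2)'\le\tfrac\pi2,\quad |X'|^2\le\tfrac{\pi^2}4\big(2+\tfrac14\big)<6.\tag{A.3}$$

Let $\varrho(\sigma)\in\mathbb R^{4m}$ equal $(-3+i)e^{i\pi(\sigma-2)/2}$ in the complex coordinate of $\gamma_0$, and zero elsewhere.

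*Two inequalities.* For $2\le s<t\le N$ and $x=t-s$, we claim that

$$\begin{aligned}(X(t)-X(s))\cdot(\varrho(s)-X(s))&\ge0,\\ (X(t)-X(s))\cdot(\varrho(t)-X(t))&\ge\tfrac34x-8x^2.\end{aligned}\tag{A.4}$$

Put $H=X(s)\cdot(X(s)-X(t))$, and let $s\in I_j$. Every block other than $\gamma_j$ either vanishes at $s$ or has the same norm at $s$ and $t$. Each such block contributes a nonnegative amount to $H$. The block $\gamma_j$ contributes at least

$$\tfrac12\big(|\gamma_j(s)|^2-|\gamma_j(t)|^2\big)\ge-\pi x/4.$$

Thus $H\ge-\pi x/4$ always. For $x\ge1$ we have the better bound $H>1/5$, as follows.

- If $1\le x\le2^j$, choose $0\le l<j$ with $2^l\le x\le2^{l+1}$. Since $1-\cos\xi\ge2\xi/\pi$ on $[\pi/2,\pi]$, the block $\gamma_l$ contributes $2^l(1-\cos(\pi x/2^{l+1}))\ge x$. Hence $H\ge(1-\pi/4)x>1/5$.
- If $x\ge2^j$, the block $\gamma_j$ contributes a nonnegative amount by (A.2). Let $\vartheta$ be the angle defining $\nu(s)$. The $\mathbf e_j$-coordinate of $\nu(t)$ is zero, and its $\mathbf e_{j+1}$-coordinate is at most $\cos(\vartheta/2)$. Hence $H\ge1-\sin\vartheta\cos(\vartheta/2)\ge1-4/(3\sqrt3)>1/5$.

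The first expression in (A.4) equals

$$H+3\big(1-\cos\tfrac{\pi x}2\big)+\sin\tfrac{\pi x}2.$$

The trigonometric part is at least $x$ for $x\le1$, and at least $3-\sqrt{10}>-1/5$ for all $x$. This proves the first inequality.

The second expression in (A.4) equals

$$\sin\tfrac{\pi x}2-3\big(1-\cos\tfrac{\pi x}2\big)-\tfrac12\big(|X(t)|^2-|X(s)|^2\big)-\tfrac12|X(t)-X(s)|^2.$$

Use (A.3), $\sin\xi\ge\xi-\xi^2/2$ and $1-\cos\xi\le\xi^2/2$. The expression is at least $\frac\pi4x-(\frac{\pi^2}2+3)x^2$, which proves the second inequality.

*The time change.* Put

$$\tau(\sigma)=\int_2^\sigma e^{22(N-u)}du,\qquad \bar p=\frac{X-X(2)}5,\qquad\bar r=\frac{\varrho-X(2)}5,$$

and $\tau_*=\tau(N)$. The stated bounds follow from (A.3), $|\varrho|=\sqrt{10}$, $|\varrho'|=\pi\sqrt{10}/2<5$ and $\tau'\ge1$.

When the upper limit in (A.1) is below the lower one, the first inequality in (A.4) gives (A.1). In the other case, the second inequality reduces (A.1) to

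$$\int_0^{x_0}e^{-22x}\big(\tfrac34x-8x^2\big)dx\ge0\qquad(x_0\ge0).$$

The integrand changes sign once, from positive to negative, and its integral over $[0,\infty)$ is $(16.5-16)/22^3>0$. So the inequality holds. $\square$

The next lemma uses Rockafellar's (1966) construction of a potential from cyclically monotone data.

**Lemma A2.** *Let $\bar p\in C^0$ and $\bar q\in C^1$ be paths in $\mathbb R^l$ that vanish at zero and satisfy (5), and let $|\bar q|\le Q$ with $Q>0$. There is a convex $W_0$ with $\bar q(\tau)\in\partial W_0(\bar p(\tau))$ for all $\tau$. For every $\delta>0$ there is a smooth convex $W_\delta$ such that*

$$|W_\delta-W_0|\le2\delta,\qquad\nabla W_\delta(0)=0,\qquad\|\nabla^2W_\delta\|\le Cl^2Q^2/\delta,$$

*where $C$ is absolute.*

**Proof of Lemma A2.** Define

$$W_0(x)=\max_{t\in[0,\tau_*]}\Big\{\bar q(t)\cdot x-\int_0^t\bar p\cdot\bar q'\,d\tau\Big\}.$$

Condition (5) says that at $x=\bar p(s)$ the maximum is attained at $t=s$. This gives the subgradient property. The function $W_0$ is $Q$-Lipschitz, and $W_0\ge0=W_0(0)$.

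The convex function $\max\{W_0,\delta\}$ is constant on the ball $|x|\le\delta/Q$. Convolve it with a product mollifier supported in the cube of half-side $\delta/(2Q\sqrt l)$. The gradient of this mollifier has $L^1$ norm at most $Cl^{3/2}Q/\delta$, so the convolution has all three properties. $\square$

The following is a variant of the classical fact that an ellipsoid has a spherical section of half the dimension.

**Lemma A3.** *For every $K\in\mathbb R^{n\times n}$ there are $\alpha\in\mathbb R$ and a subspace of dimension at least $\lfloor n/4\rfloor$ on which $x\cdot Ky=\alpha\,x\cdot y$.*

**Proof of Lemma A3.** By the real normal form of a skew-symmetric matrix, the form $x\cdot Ky$ is symmetric on some subspace of dimension $l\ge n/2$. Diagonalize it there in an orthonormal basis, with eigenvalues $\alpha_1\le\dots\le\alpha_l$, and let $\alpha$ be a median.

For each $j\le l/2$, the plane spanned by eigenvectors $j$ and $l+1-j$ contains a unit vector $x$ with $x\cdot Kx=\alpha$. These planes are mutually orthogonal for both forms, so the chosen vectors span the required subspace. $\square$

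**Lemma A4.** *Suppose $a,d>0$ and $k_0\ge0$. The solution of (8) from the zero state satisfies*

$$|v(t)|^2+B(p(t),q(t))\le C\max_{[0,t]}\big(|\dot q|^2+|w|^2\big).$$

**Proof of Lemma A4.** Put $\xi=p-p_q$ and $\mathcal E=\frac12|v|^2+B(p,q)+\varepsilon\,\xi\cdot v$. By (1), $\mathcal E$ is comparable to $|v|^2+B$ for small $\varepsilon>0$. Differentiation gives

$$\dot{\mathcal E}=(v+\varepsilon\xi)\cdot(w-Dv)-\varepsilon\,\xi\cdot(\nabla W(p)-q)-\xi\cdot\dot q+\varepsilon(v-\dot p_q)\cdot v.$$

Using (1) and $|\dot p_q|\le|\dot q|/a$, we get

$$\dot{\mathcal E}\le-(d-\varepsilon)|v|^2-\varepsilon B+C\varepsilon\sqrt B\,|v|+C(|\dot q|+|w|)(|v|+\sqrt B).$$

For a small fixed $\varepsilon$, this is at most $-c\,\mathcal E+C(|\dot q|^2+|w|^2)$. Since $\mathcal E(0)=0$, the lemma follows. $\square$

The next estimate recenters the Lyapunov function of Xiang and Zhao at two moving points. One is a running average, as in the last-iterate analysis of Zamani and Glineur (2023). The other is determined backward from a terminal condition, in the spirit of the noncausal multipliers of Zames and Falb (1968). Zhao, Zhu and Guo (2026, Lemma 3.2) also use a backward auxiliary trajectory.

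**Lemma A5.** *In cases (F) and (G), every solution of (8) satisfies, for all $s\le t_1$ and $y_0\in\mathbb R^n$,*

$$|p(t_1)|^2+|v(t_1)|^2\le C\Big[|y_0|^2+\frac{|p(s)|^2+|v(s)|^2+B(p(s),q(s))+B(y_0,q(s))}{1+t_1-s}+\log(2+t_1-s)\Big].$$

**Proof of Lemma A5.** Write $D=\nabla^2\Sigma(p)+E$ with $\|E\|\le\ell$. In case (F), take $\Sigma=\frac{k_2}2|\cdot|^2$ and $\ell=L_2$. In case (G), take $\Sigma=\frac{k_2}2|\cdot|^2-S$ and $\ell=0$. In both cases,

$$dI\preceq\nabla^2\Sigma\preceq(k_2+L_2)I,\qquad ad-k_0>\ell\sqrt{k_0d}.$$

The concave quadratic $(\mu a-k_0)(d-\mu)-\mu^2\ell^2/4$ in $\mu$ has discriminant $(ad-k_0)^2-\ell^2k_0d>0$. So there is $\mu\in(k_0/a,d)$ for which

$$\mathcal Q(\alpha_1,\alpha_2)=(\mu a-k_0)\alpha_1^2-\mu\ell\alpha_1\alpha_2+(d-\mu)\alpha_2^2\quad\text{is positive definite}.\tag{A.5}$$

*The Lyapunov function.* We will choose $M>2$ large, and then $\theta_0\ge\max\{1,M/\mu\}$ large. Constants $C_0$ are independent of both choices, and constants $C_M$ are independent of $\theta_0$. Put $\Lambda=M-1$, $\varepsilon=\mu/M$ and $\theta=t_1-t+\theta_0$. On $[s,t_1]$, define first $y$ and then $z$ by

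$$\dot y=\frac{p-y}\theta,\quad y(s)=y_0;\qquad \dot z=-\Big(\varepsilon-\frac1\theta\Big)(p-z),\quad Mz(t_1)=p(t_1)+\Lambda y(t_1).$$

Set $\xi=p-z$, $\eta=z-y$ and $\tilde y=y+M\eta/(\Lambda\varepsilon\theta)$. Then

$$\dot\xi=v+\Big(\varepsilon-\frac1\theta\Big)\xi,\qquad\dot\eta=-\varepsilon\xi-\frac\eta\theta,\qquad\dot{\tilde y}=\frac{\Lambda\eta-\xi}{\Lambda\theta}.$$

Let $\psi(x)=W(x)-q(t)\cdot x$ and $\Delta=\Sigma(z)-\Sigma(p)+\nabla\Sigma(p)\cdot\xi$. We have $\frac d2|\xi|^2\le\Delta\le C_0|\xi|^2$ and

$$\dot\Delta=\xi\cdot\nabla^2\Sigma(p)v+(\nabla\Sigma(z)-\nabla\Sigma(p))\cdot\dot z.$$

Define

$$\begin{aligned}
V_1&=\tfrac12|v|^2+\mu\,\xi\cdot v+\mu\Delta-\frac{k_0(\Lambda^2-1)}{2\mu}|\eta|^2,\\
V_2&=\psi(p)+\Lambda\psi(y)-M\psi(z),\\
V&=\frac{V_1+V_2}\theta+\frac{k_0\Lambda}2|\tilde y|^2.
\end{aligned}$$

*Its derivative.* Put $\Xi=|v|^2+|\xi|^2+|\eta|^2$. Using $(\Lambda^2-1)\varepsilon/\mu=\Lambda-1$, we compute

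$$\begin{aligned}
\dot V_1+\frac{V_1}\theta\le{}&(v+\mu\xi)\cdot(w-\nabla\psi(p))-(d-\mu)|v|^2+\mu\ell|\xi||v|\\
&+k_0(\Lambda-1)\,\xi\cdot\eta+\Big(C_0\varepsilon+\frac{C_M}{\theta_0}\Big)\Xi,\\
\dot V_2={}&\nabla\psi(p)\cdot v+\frac\Lambda\theta\nabla\psi(y)\cdot(p-y)+\Big(\mu-\frac M\theta\Big)\nabla\psi(z)\cdot\xi+k_0(p-r)\cdot(\xi-\Lambda\eta).
\end{aligned}$$

By convexity,

$$\Lambda\nabla\psi(y)\cdot(p-y)+V_2\le M(\psi(p)-\psi(z))\le M\nabla\psi(p)\cdot\xi.$$

Hence the terms of $\theta\dot V$ that contain $\psi$ add up to at most

$$-\Big(\mu-\frac M\theta\Big)\xi\cdot(\nabla\psi(p)-\nabla\psi(z))\le-\Big(\mu-\frac M\theta\Big)a|\xi|^2.$$

The last term of $V$ contributes $-k_0\tilde y\cdot(\xi-\Lambda\eta)$ to $\theta\dot V$. Since $p-y=\xi+\eta$,

$$(p-\tilde y)\cdot(\xi-\Lambda\eta)+(\Lambda-1)\,\xi\cdot\eta\le|\xi|^2-\Lambda|\eta|^2+\frac{C_M}{\theta_0}\Xi.$$

Collecting terms,

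$$\theta\dot V\le-\mathcal Q(|\xi|,|v|)-k_0\Lambda|\eta|^2+\Big(C_0\varepsilon+\frac{C_M}{\theta_0}\Big)\Xi+C_M(|r|+|w|)\sqrt\Xi.$$

For $M$ and then $\theta_0$ large, (A.5) gives $\theta\dot V\le C$. Therefore

$$V(t_1)\le V(s)+C\log(2+t_1-s).\tag{A.6}$$

*The final value.* At $t_1$ we have $\xi=\Lambda\eta$. Strong convexity at $z$ gives

$$V_2\ge\frac a2|\xi|^2\ge\frac{k_0\Lambda^2}{2\mu}|\eta|^2.$$

Since $\mu<d$, it follows that

$$V_1+V_2\ge\tfrac12|v|^2+\mu\,\xi\cdot v+\tfrac{\mu d}2|\xi|^2\ge c(|v|^2+|\xi|^2).$$

Also $|p|\le|\tilde y|+C|\xi|$ at this time. Hence $V(t_1)\ge c(|p(t_1)|^2+|v(t_1)|^2)$.

*The initial value.* At $s$,

$$V_2=B(p,q)+\Lambda B(y_0,q)-MB(z,q)\le B(p,q)+\Lambda B(y_0,q).$$

Since $\xi=p-y_0-\eta$, for large $M$ we have $V_1\le C_0(|v|^2+|p-y_0|^2)-|\eta|^2$. Finally,

$$\frac{k_0\Lambda}2|\tilde y|^2\le C_M|y_0|^2+\frac{C_M|\eta|^2}{\theta^2}.$$

For large $\theta_0$, the last term is absorbed by $-|\eta|^2/\theta$. Inserting these bounds in (A.6) proves the lemma. $\square$

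**Lemma A6.** *Let $F\in C^1(\mathbb R^n)$ be convex with $\nabla F(0)=0$, and let $\beta>0$. Suppose that $x(0)=0$ and $\dot x=r-p$, where $r,p$ are continuous, $|r|\le1$, and at every time*

$$F(x')\ge F(x)+p\cdot(x'-x)-\beta\qquad\text{for all }x'.\tag{A.7}$$

*Then the solution $y$ of $y=\nabla F(x-\beta y)$ satisfies $|y|\le2^{10n+19}$ at all times.*

**Proof of Lemma A6.** Let $F_\beta(x)=\min_z\{F(z)+|x-z|^2/(2\beta)\}$ be the Moreau envelope. It is convex and $C^1$, and $F_\beta\le F$. Its gradient is $y$, and the minimum is attained at $z=x-\beta y$. Put $\phi(t)=F_\beta(x(t))$.

Adding (A.7) at $x'=z$ to $F(x)\ge F(z)+\beta|y|^2$ gives $p\cdot y\ge|y|^2-1$. Hence

$$\dot\phi\le-|y|^2+|y|+1\le-(\rho-1)^2\qquad\text{whenever }|y|\ge\rho>2.$$

*An angle estimate.* Suppose that $|y(s)|=\rho>2$, that $|y|\ge\rho$ on $[s,t]$, and that $|y(t)|=\sigma>\rho$. Hats denote unit vectors. We show that

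$$\hat y(s)\cdot\hat y(t)\le\frac2{\sqrt\rho}+\frac{2\rho}{\sigma-\rho}.\tag{A.8}$$

On $[s,t]$, put

$$\nu=z(s)-x,\qquad H=F(z(s))-\phi,\qquad g=\frac{H+\frac32\beta\rho^2}{\rho-2}.$$

By (A.7), $\frac12(|\nu|^2)'\le|\nu|+H+\beta$. Initially $g=\beta\rho^2/(\rho-2)>\beta\rho=|\nu|$, and throughout $g'>\rho-1$. At a first time with $|\nu|=g$ we would have $|\nu|'\le\rho-1$, which is impossible. Thus $|\nu|<g$ on $[s,t]$.

From now on write $\nu=\nu(t)$. Convexity of $F_\beta$ at $x(s)$ gives $H(t)\le y(s)\cdot\nu+\beta\rho^2/2$, so

$$y(s)\cdot\nu\ge(\rho-2)|\nu|-2\beta\rho^2.$$

Monotonicity of $\nabla F$, with $z(t)-z(s)=-\nu-\beta y(t)$, gives

$$(y(t)-y(s))\cdot\nu\le-\beta\sigma(\sigma-\rho).$$

In particular $\nu\ne0$. With $\chi=\beta/|\nu|$, the last two inequalities imply

$$|\hat y(s)-\hat\nu|\le\frac2{\sqrt\rho}+2\sqrt{\rho\chi},\qquad \hat y(t)\cdot\hat\nu\le\frac\rho\sigma-(\sigma-\rho)\chi.$$

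Adding them and using $2\sqrt{\rho\chi}-(\sigma-\rho)\chi\le\rho/(\sigma-\rho)$ proves (A.8).

*Counting directions.* Put $\rho_j=2^{16}8^j$, and suppose that $|y(t)|\ge\rho_J$ for some $J\ge1$. Since $y(0)=0$, there is a last time $s_j\le t$ with $|y(s_j)|=\rho_j$, for each $1\le j\le J$. Let $G$ be the Gram matrix of the vectors $\hat y(s_j)$. By (A.8), the positive parts of its entries satisfy

$$\sum_{i>j}G_{ij}^+\le J\Big(\sum_{j\ge1}\frac2{\sqrt{\rho_j}}+\sum_{l\ge1}\frac2{8^l-1}\Big)\le J\Big(\frac{2^{-7}}{\sqrt8-1}+\frac{16}{49}\Big)\le\frac J3.$$

Since $\sum_{i,j}G_{ij}\ge0$ and $|G_{ij}|\le1$,

$$\sum_{i,j}G_{ij}^2\le\sum_{i,j}|G_{ij}|\le2\sum_{i,j}G_{ij}^+\le\frac{10J}3.$$

The rank of $G$ is at most $n$, so $J^2=(\operatorname{tr}G)^2\le10nJ/3$. Thus $J\le10n/3$, and $|y|\le2^{16}8^{10n/3+1}=2^{10n+19}$. $\square$
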